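\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\Ent}{\mathsf H}
\newcommand{\Inf}{\mathsf I}

\title{Recovering High-Rank Networks from Aggregated Relational Data using Logarithmically Many Traits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
\citet{aal} propose recovering a social network from aggregated relational data (ARD) by exploiting low effective rank. But a clustered network with $n$ agents and degrees of order $d$ has effective rank at least of order $n/d$. We show that no rank condition is needed and that the relevant number of traits is $L=\log(en/d)$. From $K$ randomly assigned traits, every network of maximum degree $d$ can be estimated with normalized four-cycle error of order $L/K$. This recovers triangle counts and all other bridgeless subgraph counts, agent by agent, without a model of link formation. If links are independent and the matrix of link probabilities has nuclear norm at most $Rn$, its normalized mean squared error is of order $(R^2L/K)^{1/3}$ for $K\le d$. We prove that both rates are minimax optimal over explicit ranges of $K$. A convex program is also consistent as soon as $K/L\to\infty$.
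\end{abstract}

\section{Introduction}

A network census is out of reach for many surveys. Aggregated relational data (ARD) replace it with $K$ questions, each asking the respondent to count her contacts with some trait. \citet{breza20}, building on \citet{mz}, fit a parametric latent space model to these counts. \citet{aal}, henceforth AAL, ask whether the network can be recovered without such a model. They propose a nuclear-norm penalized regression and argue that the number of traits required is governed by the effective rank of the matrix of link probabilities.

That answer is discouraging for the networks on which ARD is meant to be used. Social networks tend to be sparse and clustered: degrees $d$ are much smaller than the population size $n$, and two friends of the same person are often friends. These two features force the effective rank to be at least of order $n/d$. A questionnaire of that length grows with the population.

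This paper shows that rank is not the obstacle. Write
\[
L=\log(en/d).
\]
With traits assigned at random, as in AAL's simulations, we construct an estimator $\hat G$ such that, for \emph{every} adjacency matrix $G^*$ with degrees at most $d$,
\begin{equation}\label{main1}
\frac{E\norm{\hat G-G^*}_{S_4}^4}{nd^3}\le C\,\frac{L}{K}.
\end{equation}
Here $\norm{A}_{S_4}^4=\tr A^4$ defines the four-cycle, or Schatten-4, norm, and $nd^3$ is the order of $\norm{G^*}_{S_4}^4$ in a clustered network. Now suppose that links are independent with probability matrix $M^*$, that expected degrees are at most $d\ge\log n$, and that $\norm{M^*}_{nuc}\le Rn$. A nuclear-norm penalty applied to $\hat G$ then gives
\begin{equation}\label{main2}
\frac{E\norm{\hat M-M^*}_F^2}{nd}\le C\left(\frac{R^2L}{K}+\frac{R^2}{d}\right)^{1/3}.
\end{equation}
Every positive semidefinite link function, on any latent space, has $R\le2$. If $d=\sqrt n$, for instance, the number of traits needs to be large relative to $\log n$ rather than $\sqrt n$.

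We make two contributions. The first is the pair of bounds \eqref{main1} and \eqref{main2}, together with a convex program that is consistent with the same order of traits. The second is a proof that no estimator improves on either rate, including the exponent $1/3$, over explicit ranges of $K$. In particular, for fixed $R\ge1$ and $\log^2n\le d=o(n)$, link probabilities can be estimated consistently if and only if $K/L\to\infty$.

Work on network recovery since AAL has mostly concerned specified models. \citet{breza23} prove consistency for parametric families. \citet{dwa,dwb} study identification and community recovery in blockmodels, and \citet{tseng} derives the minimax risk in a dense two-community model with a fixed partition into trait groups. \citet[Theorem 4.9]{dwa} show that mean responses identify an unrestricted block matrix only if there are at least as many questions as blocks. By \eqref{main2}, approximate recovery under a degree bound is possible with exponentially more blocks than questions. In numerical linear algebra, the standard guarantees for recovering a matrix from random products require a number of products that grows with its rank \citep{hmt} or its row sparsity \citep{amsel}, here $n/d$ or $d$. Small sketches are known to estimate the \emph{value} of the Schatten-4 norm \citep{braverman}. Recovering the matrix itself in that norm, as in \eqref{main1}, is to our knowledge new.

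\section{ARD as a Sketching Problem}

We use AAL's notation and, as in their examples, suppose that all $n$ agents respond. The network $G^*$ is undirected. The researcher observes the $K\times n$ trait matrix $W$ and the counts
\[
Y=WG^*.
\]
Throughout, the entries of $W$ are iid Bernoulli$(1/2)$ and independent of $G^*$. For $1\le d\le n$, let $\cG_d$ be the convex set of symmetric $n\times n$ matrices with entries in $[0,1]$ and row sums at most $d$. We write $\sigma_t(\cdot)$ for the $t$th largest singular value. The letters $C$ and $c$ denote positive absolute constants that may change between appearances.

\subsection{Sketching Formulation}

Two rows $w,\bar w$ of $W$ define a \emph{contrast} $\xi=\sqrt2(w-\bar w)'$. Its entries are independent and bounded, with mean zero and variance one. The same combination of the rows of $Y$ reveals $G^*\xi$. A \emph{batch of size $k$} consists of $k$ contrasts built from $2k$ distinct traits, and we associate with it the matrix
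\[
S=\frac1k\sum_{l=1}^k\xi_l\xi_l'.
\]
For any known symmetric $A_0$ and residual $D=G^*-A_0$, the researcher can compute $SD$ and $DSD$. Since $E[S]=I$, these are unbiased for $D$ and $D^2$.

Both have rank at most $k$, so they are poor estimates in the usual norms. We measure their error in a norm adapted to the degree bound. Let
\[
\cV=\{v\in\mathbb R^n:\norm v_\infty\le1,\ \norm v_1\le 2d\},
\]
let $\cX$ be the set of $n\times n$ matrices whose rows and columns all lie in $\cV$, and define
\[
\norm B_{\cX}=\max_{X\in\cX}\langle X,B\rangle,\qquad\text{where }\langle X,B\rangle=\tr X'B .
\]

\subsection{Motivation for Dropping the Low Rank Assumption}\label{motive}

Call $M\in\cG_d$ \emph{$\tau$-clustered} if $\tr M^3\ge\tau nd^2$. For a network with degrees near $d$, this says that the clustering coefficient is at least about $\tau$. Since $\sigma_1(M)\le d$, we have $\tr M^3\le d\norm M_F^2$ and $\norm M_F^2\le d\norm M_{nuc}$. Also $(\tr M^3)^2\le nd\tr M^4$. A $\tau$-clustered matrix therefore satisfies
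\[
\norm M_F^2\ge\tau nd,\qquad \norm M_{S_4}^4\ge\tau^2nd^3,\qquad ER(M)=\frac{\norm M_{nuc}^2}{\norm M_F^2}\ge\frac{\tau n}{d}.
\]
The first two inequalities show that \eqref{main1} and \eqref{main2} bound relative errors in clustered networks. The third is an instance of the conflict between triangles and low rank emphasized by \citet{seshadhri}; see also \citet{sansford}.

For such networks, AAL's bound $ER(M^*)/K$ is small only if $K\gg n/d$.\footnote{That bound rests on a restricted strong convexity inequality, their Lemma 1, which cannot hold for all matrices simultaneously when $K<n$, because $W$ has a null space. Nothing here relies on it.} A better analysis of their regression cannot help. Projecting the columns of $M$ onto the row space of $W$ leaves $WM$ unchanged and, if it changes $M$, lowers $\norm M_{nuc}$. The unconstrained minimizer of their objective thus has rank at most $K$, and squared error at least $\norm{M^*}_F^2-Kd^2$.

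\subsection{Adding a Four-Cycle Penalty}

Our first estimator uses two independent batches $S_1,S_2$ of size $\lfloor K/4\rfloor$. The first batch estimates $(G^*)^2/d$, the scaled matrix of common-friend counts:
\begin{equation}\label{Hhat}
\hat H\in\argmin_{H\in\cG_d}\ \norm{H-G^*S_1G^*/d}_{\cX}.
\end{equation}
The second uses the rows of $\hat H$ as instruments in a penalized regression:
\begin{equation}\label{Gtilde}
\tilde G\in\argmin_{A\in\cG_d}\ 4d\,\norm{\hat H(A-S_2G^*)}_{\cX}+\norm A_{S_4}^4 .
\end{equation}
(Set $\tilde G=0$ if $K<4$.) This estimator satisfies \eqref{main1} with $\sqrt{L/K}$ in place of $L/K$. The optimal estimator $\hat G$, defined in Appendix \ref{algo}, repeats a version of these two steps on successive residuals.

To estimate link probabilities, we apply AAL's penalty to the output:
\begin{equation}\label{Mhat}
\hat M=\argmin_{M\in\mathbb R^{n\times n}}\ \tfrac12\norm{\hat G-M}_F^2+\lambda\norm M_{nuc}.
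\end{equation}

\subsection{Implementation Details}

The norm $\norm\cdot_{\cX}$ is the value of a linear program with $O(n^2)$ variables, so \eqref{Hhat} and \eqref{Gtilde} are convex programs of polynomial size. Problem \eqref{Mhat} is solved by soft-thresholding singular values. The estimator $\hat G$ involves nonconvex optimization, and we do not know whether its rate can be attained in polynomial time. Apart from the data, $\tilde G$ and $\hat G$ use only the degree bound $d$.

\section{Why the Estimators Work}

Agents who share many friends give similar answers. A random sketch of logarithmic dimension preserves these similarities, so ARD reveals approximately who shares friends with whom. The use of common friends to compare agents is familiar when the network is observed \citep{zlz,auerbach}. Knowing $(G^*)^2$ does not determine $G^*$, but it identifies the directions in which the large eigenvalues act. Fresh traits then measure $G^*$ in those directions. Each agent has at most $d$ friends among $n$ candidates, and searching over these possibilities costs the factor $L$.

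For the optimal rate, we show that the error of one such step shrinks with the residual to which it is applied. A normalized error $e$ becomes $C\sqrt{eL/k}+CL/k$ after a step with batches of size $k$. Doubling the batch size in each round then gives $L/K$ with no further logarithmic loss. The use of fresh measurements on each residual is borrowed from the golfing scheme of \citet{gross}.

\subsection{Mean Squared Error}

Let $\delta=L/K+1/d$. Proposition \ref{prob} shows that for every $M^*\in\cG_d$ with $d\ge\log n$,
\begin{equation}\label{oracle}
E\norm{\hat M-M^*}_F^2\le16\sum_{t=1}^n\min\{\sigma_t(M^*)^2,\lambda^2\}+\frac{Cnd^3\delta}{\lambda^2}.
\end{equation}
This implies \eqref{main2}. The effective rank can be of order $n/d$ in both of the following examples.

\begin{example}[Positive Semidefinite Link Functions]
Let $m^*_{ij}=f(\alpha_i,\alpha_j)$ for $i\ne j$, where $f$ is an unknown positive semidefinite kernel with values in $[0,1]$. With its diagonal restored, $M^*$ has nuclear norm equal to its trace, so $R\le2$. This covers random dot product graphs of any dimension, blockmodels with a positive semidefinite block matrix of any size, and the latent space model $f(z,z')=\exp(-\norm{z-z'}_2^2)$. The normalized error is at most $C\delta^{1/3}$.
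\end{example}

\begin{example}[Latent Space Model with Unknown Link Function]
Place the agents at unobserved points of a regular grid in a cube of volume $n/d$ in $\mathbb R^s$. Let $f$ be Lipschitz and vanish beyond a fixed distance, so that degrees are $O(d)$. Rounding positions to cells of side $h\le1$ gives a matrix of rank $O(h^{-s}n/d)$ within squared distance $O(h^2nd+n)$ of $M^*$. For $\delta\le1$, optimizing \eqref{oracle} over $\lambda$ and $h$ gives normalized error $O(\delta^{2/(s+4)})$.
\end{example}

\subsection{Optimality}

Proposition \ref{lower} shows that \eqref{main1} and \eqref{main2} cannot be improved. The exponent $1/3$ has the following explanation. Let each agent choose $q$ groups and link to their members with probability $p$. Describing her choices takes about $qL$ nats, while each of her answers carries only about $p$ nats of information on them. The choices thus stay hidden when $qL\approx pK$, and the resulting normalized error is about $p$. The nuclear norm constraint allows $p^2q\approx R^2$, which gives $p^3\approx R^2L/K$. The work in the proof is to establish the information bound when answers are exact integers and each link is counted by both of its endpoints.

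\subsection{Network Statistics}

Let $F$ be a connected simple graph with $v\ge3$ vertices, one of which is its root $o$. Suppose every edge of $F$ lies on a cycle. The count of $F$ at agent $i$ is
\[
\hom_i(F,A)=\sum_{x:V(F)\to\{1,\dots,n\},\ x_o=i}\ \prod_{ab\in E(F)}A_{x_ax_b},
\]
which is at most $d^{v-1}$ on $\cG_d$. Propositions \ref{upper} and \ref{count} give, for every $G^*\in\cG_d$,
\[
\frac1n\sum_{i=1}^n\frac{E|\hom_i(F,\hat G)-\hom_i(F,G^*)|}{d^{v-1}}\le C\,|E(F)|\left(\frac LK\right)^{1/4}.
\]
A single estimate thus delivers agent-level counts of triangles, cycles and cliques in the realized network. Because $G^*$ is arbitrary, its links may have been formed strategically.

\section{Conclusion}

The local structure of a sparse, clustered network can be recovered from ARD without a parametric model and without low rank. The number of traits this takes is governed by $\log(en/d)$.

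The results have limits. Errors are scaled by the maximum degree, so the bounds are most useful when degrees are comparable. They say little about networks with almost no short cycles, or about global features such as path lengths. We have not optimized constants. We also assume accurate answers from all agents and traits that are independent of the network. Relaxing these assumptions, and attaining the rate $L/K$ in polynomial time, are natural next steps.

\appendix
\section{Estimation Algorithm}\label{algo}

The basic operation, $\mathtt{refine}(A_0,k)$, takes a current estimate $A_0\in\cG_d$ and two batches $S_1,S_2$ of size $k$ built from $4k$ unused traits. Write $D=G^*-A_0$, and recall that $DS_1D$ and $S_2D$ are observed.
\begin{enumerate}
\item Choose $A_1\in\cG_d$ to minimize
\[
a(A)=\max_{v\in\cV}\left|\,\norm{(A-A_0)v}_2-(v'DS_1Dv)^{1/2}\right|.
\]
\item Set $H=(A_1-A_0)^2$ and $b(A)=\norm{H(A-A_0-S_2D)}_{\cX}$.
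\item Return a minimizer $A_2$ of $n\,a(A)^2+b(A)$ over $\cG_d$.
\end{enumerate}
Minimizers exist by compactness, and ties are broken by any fixed rule.

If $K<16\lceil L\rceil$, set $\hat G=0$. Otherwise let $T$ be the largest integer with $2^{T+3}\lceil L\rceil\le K$, and set
\[
\hat G_0=0,\qquad \hat G_t=\mathtt{refine}(\hat G_{t-1},2^t\lceil L\rceil)\quad(t=1,\dots,T),\qquad\hat G=\hat G_T .
\]
The number of traits used is $4\sum_{t=1}^T2^t\lceil L\rceil\le K$.

\section{Proof of Claims and Other Details}

We drop the asterisks on $G^*$ and $M^*$ inside proofs. Three elementary facts are used repeatedly. First, elements of $\cG_d$ and their differences lie in $\cX$. Second, every $X\in\cX$ has spectral norm at most $2d$, and its rows and columns have length at most $\sqrt{2d}$. In particular $\norm X_{S_4}^4\le8nd^3$. Third, a product of two elements of $\cX$ lies in $2d\cX$, so $\norm{BX}_{\cX}\le2d\norm B_{\cX}$ for $X\in\cX$. We also use the Chernoff bound for a sum $U$ of independent Bernoulli variables in the form
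\begin{equation}\label{chernoff}
P(U\ge x)\le2^{-x}\qquad\text{for }x\ge6E[U].
\end{equation}

\subsection{Recovering the Network}

\begin{proposition}\label{upper}
For all $1\le d\le n$, $K\ge1$ and $G^*\in\cG_d$,
\[
E\norm{\hat G-G^*}_{S_4}^4\le Cnd^3\,\frac LK\qquad\text{and}\qquad E\norm{\tilde G-G^*}_{S_4}^4\le Cnd^3\sqrt{\frac LK}.
\]
\end{proposition}

The proof takes two lemmas. The first controls the sampling error of a batch. It uses the matrix deviation inequality (\citealp{liaw}; \citealp[Section 9.1]{vershynin}). Applied to a matrix $\Xi$ whose rows are $k$ independent contrasts, this states that for any bounded set $\mathcal T=-\mathcal T\subset\mathbb R^n$ and any $z\ge0$, with probability at least $1-2e^{-z^2}$,
\begin{equation}\label{deviation}
\sup_{x\in\mathcal T}\left|\norm{\Xi x}_2-\sqrt k\norm x_2\right|\le C\Big(E\sup_{x\in\mathcal T}\langle \zeta,x\rangle+z\sup_{x\in\mathcal T}\norm x_2\Big),
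\end{equation}
where $\zeta$ is a standard normal vector.

\begin{lemma}\label{batch}
Let $S$ be a batch of size $k\ge L$ and put $u=nd^3L/k$. For fixed symmetric matrices $D\in\cX$ and $H$,
\begin{align}
n\,E\max_{v\in\cV}\left|\norm{Dv}_2-(v'DSDv)^{1/2}\right|^2&\le Cu,\label{batcha}\\
E\norm{H(S-I)D}_{\cX}&\le C\sqrt u\,\norm H_F.\label{batchb}
\end{align}
\end{lemma}

\begin{proof}
Let $r=2L$. If a random vector $Z$ satisfies $(E|Z_j|^r)^{1/r}\le s$ for all $j$, then H\"older's and Jensen's inequalities give
\begin{equation}\label{holder}
E\max_{v\in\cV}\langle v,Z\rangle\le(2d)^{1-1/r}E\norm Z_r\le(2d)^{1-1/r}n^{1/r}s\le4ds .
\end{equation}

Take $\mathcal T=D\cV$ in \eqref{deviation}. The entries of $D\zeta$ are centered normal with variance at most $2d$, so \eqref{holder} gives $E\sup_{x\in\mathcal T}\langle\zeta,x\rangle\le Cd\sqrt{dL}$. Also $\sup_{x\in\mathcal T}\norm x_2\le(2d)^{3/2}$. Since $v'DSDv=\norm{\Xi Dv}_2^2/k$, integrating the tail bound proves \eqref{batcha}.

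Let $H_i$ and $D_j$ denote columns. Entry $(i,j)$ of $H(S-I)D$ is an average of $k$ independent copies of $\langle H_i,\xi\rangle\langle D_j,\xi\rangle-\langle H_i,D_j\rangle$. This is a centered product of sub-Gaussian variables, with sub-exponential norm at most $C\norm{H_i}_2\sqrt d$. By Bernstein's inequality \citep[Section 2.8]{vershynin}, the $L^r$ norm of the entry is at most
\[
C\norm{H_i}_2\sqrt d\,\big(\sqrt{r/k}+r/k\big)\le C\norm{H_i}_2\sqrt{dL/k}.
\]
Apply \eqref{holder} to each row, sum over rows, and use $\sum_i\norm{H_i}_2\le\sqrt n\norm H_F$ to obtain \eqref{batchb}.
\end{proof}

The second lemma shows that each round contracts the error.

\begin{lemma}\label{contract}
For fixed $G,A_0\in\cG_d$ and $k\ge L$, the output $A_2$ of $\mathtt{refine}(A_0,k)$ satisfies
\[
E\norm{A_2-G}_{S_4}^4\le\tfrac14\norm{A_0-G}_{S_4}^4+Cnd^3L/k .
\]
\end{lemma}

\begin{proof}
Write $D=G-A_0$, $D^{(j)}=A_j-A_0$, $\alpha=a(G)$ and $Q=n\alpha^2+b(G)$. Because $G$ is feasible in both minimizations,
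\begin{equation}\label{feasible}
a(A_1)\le\alpha,\qquad n\,a(A_2)^2+b(A_2)\le Q.
\end{equation}
Let $A,\bar A\in\cG_d$ and $X\in\cX$. Applying the definition of $a$ to each column of $X$ gives
\begin{equation}\label{swap}
\norm{(A-A_0)X}_F\le\norm{(\bar A-A_0)X}_F+\sqrt n\,\big(a(A)+a(\bar A)\big).
\end{equation}

We first bound the error by $Q$. Let $X=G-A_2=D-D^{(2)}$, which lies in $\cX$. Then
\[
\norm{D^{(1)}X}_F^2=\langle X,HX\rangle\le\norm{HX}_{\cX}\le b(G)+b(A_2)\le2Q .
\]
By \eqref{feasible} and \eqref{swap}, both $\norm{DX}_F$ and $\norm{D^{(2)}X}_F$ are at most $(\sqrt2+2)\sqrt Q$. Since $X^2=DX-D^{(2)}X$,
\begin{equation}\label{byQ}
\norm X_{S_4}^4=\norm{X^2}_F^2\le47Q.
\end{equation}

Next we bound $E[Q]$. Use \eqref{swap} twice, with a transposition in between:
\[
\norm H_F\le\norm{DD^{(1)}}_F+2\sqrt n\,\alpha=\norm{D^{(1)}D}_F+2\sqrt n\,\alpha\le\norm{D^2}_F+4\sqrt n\,\alpha .
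\]
By \eqref{batcha}, $E[n\alpha^2]\le Cu$. The matrix $H$ is independent of $S_2$, and $b(G)=\norm{H(S_2-I)D}_{\cX}$. Applying \eqref{batchb} conditionally on the first batch gives
\[
E[Q]\le Cu+C\sqrt u\,E\norm H_F\le Cu+C\sqrt u\,\norm D_{S_4}^2 .
\]
Combine this with \eqref{byQ} and the inequality $xy\le x^2+y^2/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Both errors are at most $8nd^3$, so we may assume $K\ge16\lceil L\rceil$.

Let $e_t=E\norm{\hat G_t-G}_{S_4}^4/(nd^3)$, so that $e_0\le1$. Each round uses fresh traits. Lemma \ref{contract}, applied conditionally on the earlier rounds, gives $e_t\le e_{t-1}/4+C2^{-t}$. By induction $2^te_t\le2C+1$. The first claim follows because $2^{T+4}\lceil L\rceil>K$.

For the second claim, let $X=\tilde G-G$, $\tilde b(A)=\norm{\hat H(A-S_2G)}_{\cX}$ and $\gamma=\norm{\hat H-G^2/d}_{\cX}$. Expanding the traces shows that
\[
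\tr\tilde G^4-\tr G^4-4\tr G^3X=\norm{GX+XG+X^2}_F^2+2\norm{GX}_F^2\ge\tfrac13\norm{X^2}_F^2.
\]
The last step uses $\norm{X^2}_F\le\norm{GX+XG+X^2}_F+2\norm{GX}_F$ and Cauchy--Schwarz. Optimality in \eqref{Gtilde} gives $\tr\tilde G^4-\tr G^4\le4d(\tilde b(G)-\tilde b(\tilde G))$. Since $\pm G\in\cX$,
\[
|\tr G^3X|\le\norm{G^2X}_{\cX}\le d\norm{\hat HX}_{\cX}+2d^2\gamma\le d\big(\tilde b(G)+\tilde b(\tilde G)\big)+2d^2\gamma .
\]
Together these yield $\norm X_{S_4}^4\le24d\,\tilde b(G)+24d^2\gamma$. The matrix $G^2/d$ lies in $\cG_d$, so optimality in \eqref{Hhat} gives $d\gamma\le2\norm{G(S_1-I)G}_{\cX}$. Both $G$ and $\hat H$ have Frobenius norm at most $\sqrt{nd}$, and $\hat H$ is independent of $S_2$. By \eqref{batchb}, $E[\tilde b(G)]$ and $E[d\gamma]$ are each at most $Cnd^2\sqrt{L/K}$.
\end{proof}

\subsection{Recovering the Link Probabilities}

For $M^*\in\cG_d$ with zero diagonal, say that $G^*$ is \emph{drawn from} $M^*$ if it is symmetric with zero diagonal and independent Bernoulli$(m^*_{ij})$ entries for $i<j$. Let $\cM(d,R)$ be the set of such $M^*$ with $\norm{M^*}_{nuc}\le Rn$.

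\begin{proposition}\label{prob}
Let $d\ge\log n$ and let $G^*$ be drawn from $M^*\in\cG_d$. Compute $\hat G$ with degree bound $\min\{6d,n\}$, and put $\delta=L/K+1/d$. Then \eqref{oracle} holds for every $\lambda>0$. If $M^*\in\cM(d,R)$ and $\lambda=d(\delta/R)^{1/3}$, then
\[
E\norm{\hat M-M^*}_F^2\le Cnd\,(R^2\delta)^{1/3}.
\]
The same statements hold with $\tilde G$ in place of $\hat G$ and $\delta=\sqrt{L/K}+1/d$.
\end{proposition}

\begin{proof}
Only closed walks that use each of their edges at least twice contribute to $E\tr(G-M)^4$. Hence
\begin{equation}\label{noise}
E\norm{G-M}_{S_4}^4\le2nd^2+nd\le3nd^2 .
\end{equation}
By \eqref{chernoff}, some degree exceeds $6d$ with probability at most $n2^{-6d}\le1/d$. The matrix $X=\hat G-M$ always satisfies $\norm X_{S_4}^4\le Cnd^3$. When no degree exceeds $6d$, we apply Proposition \ref{upper} conditionally on $G$. With \eqref{noise}, this gives $E\norm X_{S_4}^4\le Cnd^3\delta$.

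Split $X=X_1+X_2$, where $X_1$ carries the eigenvalues of absolute value at most $\lambda$. Then $\norm{X_2}_F^2\le\norm X_{S_4}^4/\lambda^2$. Let $\bar M$ solve \eqref{Mhat} with $M+X_1$ in place of $\hat G$. Proximal maps are 1-Lipschitz, so $\norm{\hat M-\bar M}_F\le\norm{X_2}_F$.

The matrix $\bar M$ replaces each singular value $\sigma$ of $M+X_1$ by $(\sigma-\lambda)_+$. Thus $\sigma_1(\bar M-M)\le2\lambda$. Weyl's inequalities give $\sigma_t(\bar M)\le\sigma_t(M)$, and then $\sigma_{2t}(\bar M-M)\le\sigma_{2t-1}(\bar M-M)\le2\sigma_t(M)$. Therefore
\[
\norm{\bar M-M}_F^2\le8\sum_t\min\{\sigma_t(M)^2,\lambda^2\},
\]
and \eqref{oracle} follows. On $\cM(d,R)$ the sum is at most $\lambda Rn$, which gives the second claim. The proof for $\tilde G$ is identical.
\end{proof}

\subsection{Lower Bounds}

\begin{proposition}\label{lower}
There is an absolute constant $c>0$ such that the following hold whenever $2\le d\le cn$. The infima are over all estimators based on $(Y,W)$.
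\begin{enumerate}
\item[(a)] If $L\le K\le cd/\log^2d$, then, with the maximum taken over adjacency matrices in $\cG_d$,
\[
\inf_{\check G}\max_{G^*}E\norm{\check G-G^*}_{S_4}^4\ge c\,nd^3\,\frac LK .
\]
\item[(b)] If $R\ge1$, $R^2L\le K\le n/d$ and $K^{4/3}\le cd/\log^2d$, then
\[
\inf_{\check M}\sup_{M^*\in\cM(d,R)}E\norm{\check M-M^*}_F^2\ge c\,nd\left(\frac{R^2L}{K}\right)^{1/3}.
\]
\end{enumerate}
\end{proposition}

Both parts use the following prior. Fix $p\in(0,1)$ and positive integers $q,h,N$ with $n_0=qhN\le n/2$. Take disjoint sets $\cA$ and $\cB$ of $n_0$ agents each. Divide $\cB$ into $q$ layers, and each layer into $N$ cells of size $h$. Each $i\in\cA$ selects a cell $\theta_{il}$ in each layer $l$, uniformly and independently. Let $M_\theta$ be the symmetric matrix with $m_{ij}=m_{ji}=p$ when $j$ lies in a cell selected by $i$, and zeros elsewhere. Draw $G$ from $M_\theta$.

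Put $\mu=pqh$. The rows of $M_\theta$ in $\cA$ sum to $\mu$. The row of $j\in\cB$ sums to $\mu_j$, which is $p$ times a Binomial$(n_0,1/N)$ variable and so has mean $\mu$ and variance at most $\mu$. Unconditionally, the realized degree of each agent in $\cA\cup\cB$ is binomial with mean $\mu$.

We need two lemmas. The first concerns a single respondent. We write $\Ent$ for entropy, $\Inf$ for mutual information, and $|g|$ for the number of ones in $g$.

\begin{lemma}\label{single}
Let $g$ be independent of $W$, with independent Bernoulli$(\pi_j)$ entries, and let $s=\sum_j\pi_j^2$. Suppose that $\mu\ge2$, that $\mu/4\le\sum_j\pi_j\le4\mu$, and that $\max\{s,K\log\mu\}\le\mu/400$. Then
\[
\Ent(|g|)\ge\tfrac12\log\mu-C\qquad\text{and}\qquad\Inf\big(W;Wg\,\big|\,|g|\big)\le\frac{CK(s+K\log\mu)}{\mu}+C .
\]
\end{lemma}

\begin{proof}
The variance of $|g|$ is at least $\mu/8$, so its characteristic function at $z$ has modulus at most $\exp(-\mu\sin^2(z/2)/4)$. Fourier inversion gives $\max_tP(|g|=t)\le C/\sqrt\mu$, which proves the first claim.

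Let $\Inf_t$ be the mutual information of $W$ and $Wg$ given $|g|=t$. Under this conditioning, the entries of $Wg$ are iid with the Binomial$(t,1/2)$ law $\beta_t$. Let $\bar g$ be an independent copy of $g$ and let $\omega=\langle g,\bar g\rangle$. Jensen's inequality and independence of the rows $w$ of $W$ give
\[
\Inf_t\le\log E\sum_y\frac{P(Wg=y\mid W,|g|=t)^2}{\beta_t^{\otimes K}(y)}=\log E\big[\rho^K\,\big|\,|g|=|\bar g|=t\big],
\]
where $\rho=\sum_{y=0}^tP_w(wg=w\bar g=y)/\beta_t(y)$.

To compute $\rho$, identify $g$ with its support. The Krawtchouk polynomials
\[
\phi_r(wg)=\binom tr^{-1/2}\sum_{U\subseteq g,\,|U|=r}\ \prod_{j\in U}(2w_j-1),\qquad r=0,\dots,t,
\]
form an orthonormal basis of $L^2(\beta_t)$. Hence
\[
\rho=\sum_{r=0}^tE_w[\phi_r(wg)\phi_r(w\bar g)]=\sum_{r=0}^t\binom\omega r\Big/\binom tr\le\sum_{r=0}^t(\omega/t)^r .
\]
So $\rho\le t+1$ always, and $\rho\le e^{2\omega/t}$ if $\omega\le t/2$.

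Call $t$ regular if $\mu/8\le t\le8\mu$ and $P(|g|=t)\ge\mu^{-3}$. Let $x=6s+16K\log\mu$, which is at most $\mu/16$. Unconditionally, $\omega$ is a sum of independent Bernoulli variables with mean $s$. For regular $t$, \eqref{chernoff} therefore gives
\[
P(\omega\ge x\mid|g|=|\bar g|=t)\le\mu^62^{-x}\le(8\mu+1)^{-K},
\]
and so $\Inf_t\le\log(e^{2Kx/t}+1)\le16Kx/\mu+\log2$.

By the multiplicative Chernoff bounds, the irregular values have total probability at most $(8\mu+1)\mu^{-3}+2e^{-\mu/32}\le C\mu^{-2}$. For these values use $\Inf_t\le K\log(t+1)$. Since $E\log^2(|g|+1)\le C\log^2\mu$, Cauchy--Schwarz bounds their contribution by $CK\log\mu/\mu\le C$.
\end{proof}

The second lemma accounts for the dependence between respondents.

\begin{lemma}\label{info}
Let $p_0=1/3200$. If $p\le p_0$, $\mu\ge2$ and $K\log^2\mu\le p\mu$, then
\[
\Inf(\theta;Y,W)\le Cn_0(pK+1).
\]
\end{lemma}

\begin{proof}
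For $v\in\cA\cup\cB$, let $g_v$ be the $v$th column of $G$, $t_v=|g_v|$ and $Z_v=(t_v,Wg_v)$. The variance of $t_v$ is at most $\mu$, and each coordinate of $Z_v$ is a nonnegative integer with mean at most $\mu$. The usual maximum entropy bounds give
\begin{equation}\label{ent}
\Ent(t_v)\le\tfrac12\log\mu+C,\qquad\Ent(Z_v)\le CK\log\mu .
\end{equation}

Let $W_\cA$ and $W_\cB$ be the traits of the two sets of agents, and order the agents in $\cB$. Define
\begin{align*}
F_i&=\theta,& W^i&=W_\cB&&\text{for }i\in\cA,\\
F_j&=\big(\theta,W_\cB,(Z_i)_{i\in\cA},(g_{j'})_{j'\in\cB,\,j'<j}\big),& W^j&=W_\cA&&\text{for }j\in\cB.
\end{align*}
The network is bipartite, so $Z_v$ is a function of $(g_v,W^v)$, and $W^v$ is independent of $(F_v,g_v)$. Expand $\Ent(Z\mid\theta,W)$ by the chain rule, taking $\cA$ first. The $Z_i$ with $i\in\cA$ are independent given $(\theta,W)$. For $j\in\cB$, the pair $(F_j,W^j)$ determines $\theta$, $W$ and all earlier $Z_v$. Consequently
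\[
\Inf(\theta;Y,W)\le\Ent(Z\mid W)-\Ent(Z\mid\theta,W)\le\sum_v\Delta_v,\qquad\Delta_v=\Ent(Z_v)-\Ent(Z_v\mid F_v,W^v).
\]
Given $t_v$, the vector $Wg_v$ has law $\beta_{t_v}^{\otimes K}$ whatever the value of $F_v$. Thus
\begin{equation}\label{Delta}
\Delta_v=\Ent(t_v)-\Ent(t_v\mid F_v)+\Inf(W^v;Wg_v\mid t_v,F_v).
\end{equation}

The hypotheses imply $K\log\mu\le\mu/400$ and $K^2\log^2\mu/\mu\le pK$. For $i\in\cA$, Lemma \ref{single} applies conditionally on $\theta$ with $s=p\mu$. With \eqref{ent}, it gives $\Delta_i\le C(pK+1)$.

Now take $j\in\cB$. Given $(\theta,W_\cB)$, the vectors $g_i$ with $i\in\cA$ are independent. The rest of $F_j$ reveals a function of each of them separately, namely $(Z_i,(g_{ij'})_{j'<j})$. The entries $g_{ij}$, $i\in\cA$, are therefore still independent given $F_j$. Denote their conditional means by $\pi_{ij}$, and let $\kappa_j=\sum_{i\in\cA}\mathrm{kl}(\pi_{ij},m_{ij})$, where $\mathrm{kl}$ is the Kullback--Leibler divergence between Bernoulli laws. The entries of $g_i$ are independent given $(\theta,W_\cB)$, so the chain rule and \eqref{ent} give
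\begin{equation}\label{kappa}
\sum_{j\in\cB}E[\kappa_j]=\sum_{i\in\cA}\sum_{j\in\cB}\Inf\big(g_{ij};Z_i\mid\theta,W_\cB,(g_{ij'})_{j'<j}\big)\le\sum_{i\in\cA}\Ent(Z_i)\le Cn_0K\log\mu .
\end{equation}
The divergence $\mathrm{kl}(\pi,m)$ is at least $(\sqrt\pi-\sqrt m)^2$ and at least $2(\pi-m)^2$. Hence
\[
\Big|\Big(\sum_i\pi_{ij}\Big)^{1/2}-\mu_j^{1/2}\Big|\le\kappa_j^{1/2},\qquad\sum_i\pi_{ij}^2\le2p\mu_j+\kappa_j .
\]

Let $\mathcal E_j$ be the event that $\mu/2\le\mu_j\le2\mu$ and $\kappa_j\le\mu/800$. It is determined by $F_j$, and on it Lemma \ref{single} applies conditionally on $F_j$ with $s\le4p\mu+\kappa_j$. View \eqref{Delta} as an average over the values of $F_j$. The values in $\mathcal E_j$ contribute at most
\[
C\big(pK+1+KE[\kappa_j]/\mu\big).
\]
The other values contribute at most
\[
\Ent(t_j)P(\mathcal E_j^c)+KE\big[\mathbf 1_{\mathcal E_j^c}\log(t_j+1)\big]\le CK\log\mu\;P(\mathcal E_j^c)+CK/\mu,
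\]
where we split at $t_j=6\mu$ and used \eqref{chernoff}. Chebyshev's and Markov's inequalities give $P(\mathcal E_j^c)\le(4+800E[\kappa_j])/\mu$. Summing over $j$ and using \eqref{kappa},
\[
\sum_{j\in\cB}\Delta_j\le Cn_0\left(pK+1+\frac{K^2\log^2\mu}{\mu}\right)\le Cn_0(pK+1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Call $\theta$ and $\bar\theta$ \emph{close} if they agree in at least half of their $n_0q$ coordinates. If they are not close, then $\norm{M_\theta-M_{\bar\theta}}_F^2\ge4p^2h\cdot n_0q/2$. The difference has rank at most $2qN$, and $n_0/N=\mu/p$. With Cauchy--Schwarz, this gives
\begin{equation}\label{sep}
\norm{M_\theta-M_{\bar\theta}}_F^2\ge2p\mu n_0,\qquad\norm{M_\theta-M_{\bar\theta}}_{S_4}^4\ge\frac{(2p\mu n_0)^2}{2qN}=\frac{2p\mu^3n_0}{q}.
\end{equation}
Likewise $M_\theta$ has rank at most $2qN$ and $\norm{M_\theta}_F^2=2p^2qhn_0$, so
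\begin{equation}\label{nuc}
\norm{M_\theta}_{nuc}\le2p\sqrt q\,n_0\le p\sqrt q\,n .
\end{equation}

If $N\ge16$, the prior probability of being close to a given point is at most $2^{n_0q}N^{-n_0q/2}\le N^{-n_0q/4}$. Fano's inequality for approximate recovery \citep[see][]{duchi} then says that any estimator $\check\theta$ is close to $\theta$ with probability at most
\[
\frac{\Inf(\theta;Y,W)+\log2}{(n_0q/4)\log N}.
\]
Under the hypotheses of Lemma \ref{info}, this is at most $1/4$ whenever $q\log N\ge C_1(pK+1)$, for an absolute constant $C_1$. Given a matrix estimator and one of the two norms in \eqref{sep}, let $M_{\check\theta}$ be the nearest matrix to it in that norm. By the triangle inequality, with probability at least $3/4$ the distance from the estimator to $M_\theta$ is at least half the separation given by \eqref{sep}.

We now choose the parameters. In part (a), take $p=p_0$. In part (b), take $p=c_1(R^2L/K)^{1/3}$, where $c_1\le p_0$ is an absolute constant with $2C_1c_1^3+(2C_1+1)c_1^2\le1$. In both parts set
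\[
q=\left\lceil\frac{2C_1(pK+1)}{L}\right\rceil,\qquad h=\left\lfloor\frac d{6pq}\right\rfloor,\qquad N=\left\lfloor\frac n{2qh}\right\rfloor .
\]
Taking $c$ small forces $d$ and $n/d$ to be large, and ensures the following.
\begin{itemize}
\item Since $pq\le CK\le d/6$, we have $h\ge1$ and $d/12\le\mu\le d/6$.
\item In both parts $p\ge c_1(d/n)^{1/3}$, so $N\ge\lfloor3pn/d\rfloor\ge\max\{16,e^{L/2}\}$. Hence $n_0\ge n/4$ and $q\log N\ge C_1(pK+1)$.
\item The upper limits on $K$ give $K\log^2\mu\le p\mu$. In part (b) this uses $p\ge c_1K^{-1/3}$.
\item Since $\log n\le K+\log d\le d/2$, we have $n2^{-d}\le1/8$. By \eqref{chernoff}, each of the events $M_\theta\notin\cG_d$ and $G\notin\cG_d$ has probability at most $1/8$.
\end{itemize}

In part (b), $p^2q\le2C_1c_1^3R^2+(2C_1+1)c_1^2\le R^2$, so \eqref{nuc} gives $\norm{M_\theta}_{nuc}\le Rn$. With probability at least $5/8$, we thus have both $M_\theta\in\cM(d,R)$ and
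\[
\norm{\check M-M_\theta}_F^2\ge p\mu n_0/2\ge pnd/96 .
\]
The worst-case risk over $\cM(d,R)$ is therefore at least $(5/8)pnd/96$.

In part (a), $q\le CK/L$. So there is an absolute $c_2>0$, not depending on $c$, such that $\norm{\check G-M_\theta}_{S_4}^4\ge c_2nd^3L/K$ with probability at least $3/4$. By \eqref{noise} and Markov's inequality, the event that $M_\theta\in\cG_d$ and $\norm{G-M_\theta}_{S_4}^4>24nd^2$ has probability at most $1/8$. For small $c$ we have $24nd^2\le c_2nd^3L/(16K)$. With probability at least $3/8$, then, $G\in\cG_d$ and
\[
\norm{\check G-G}_{S_4}^4\ge c_2nd^3L/(16K).
\]
Since $G$ is independent of $W$, some fixed adjacency matrix in $\cG_d$ has risk at least $3/8$ of this amount.
\end{proof}

Propositions \ref{prob} and \ref{lower} give the characterization stated in the introduction.

\begin{corollary}
Fix $R\ge1$ and let $n\to\infty$ with $\log^2n\le d=o(n)$. Then
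\[
\inf_{\check M}\sup_{M^*\in\cM(d,R)}\frac{E\norm{\check M-M^*}_F^2}{nd}\to0\quad\text{if and only if}\quad\frac K{\log(en/d)}\to\infty .
\]
In that case the convex programs \eqref{Hhat}, \eqref{Gtilde} and \eqref{Mhat} give a uniformly consistent estimator.
\end{corollary}

\begin{proof}
Sufficiency is Proposition \ref{prob} applied with $\tilde G$. Conversely, suppose $K\le BL$ along a subsequence, for some constant $B\ge R^2$. Extra traits can be ignored, so the minimax risk is at least its value with $\lceil BL\rceil$ traits. Proposition \ref{lower}(b) applies to that number of traits for large $n$ and bounds the normalized risk away from zero.
\end{proof}

\subsection{Subgraph Counts}

\begin{proposition}\label{count}
Let $F$ be a rooted, connected, simple graph with $v\ge3$ vertices in which every edge lies on a cycle. For all $A,\bar A\in\cG_d$,
\[
\frac1{nd^{v-1}}\sum_{i=1}^n|\hom_i(F,A)-\hom_i(F,\bar A)|\le|E(F)|\left(\frac{\norm{A-\bar A}_{S_4}^4}{nd^3}\right)^{1/4}.
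\]
\end{proposition}

\begin{proof}
Replace the absolute values by signs attached to the image of the root. As in the usual counting lemma, change $A$ to $\bar A$ one edge at a time. The term for edge $ab$ is $d^{v-2}\langle A-\bar A,\Psi\rangle$, where $\Psi(x_a,x_b)$ is the product of one factor for each component $J$ of $F-\{a,b\}$, times the sign if the root is $a$ or $b$. The factor for $J$ is
\[
\Psi_J(x_a,x_b)=d^{-|J|}\sum_{x_J}\chi(x_J)\,\varphi(x_a,x_J)\,\psi(x_b,x_J).
\]
Here $\chi$, $\varphi$ and $\psi$ are the products of the weights on edges within $J$, from $a$ to $J$, and from $b$ to $J$. If the root is in $J$, its sign is included in $\chi$.

All edge weights lie in $[0,1]$, and summing out a leaf of a spanning tree contributes a factor of at most $d$. If $J$ is adjacent to only one of $a$ and $b$, then $\Psi_J$ is therefore a function of one variable, bounded by one in absolute value. If $J$ is adjacent to both, the same argument gives
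\[
d^{-|J|}\sum_{x_J}|\chi|\varphi^2\le1,\qquad d^{-|J|}\sum_{x_J}|\chi|\psi^2\le1,\qquad\sum_{x_b}|\Psi_J(x_a,x_b)|\le d.
\]
At least one component is of the second kind, because $ab$ lies on a cycle.

Each factor thus has the form $\langle y(x_a),z(x_b)\rangle$ with vectors of length at most one. Taking tensor products shows that $\Psi$ has this form too, so $\norm\Psi_{nuc}\le n$. The entries of $\Psi$ are at most one in absolute value and its absolute row sums are at most $d$, so $\norm\Psi_F^2\le nd$. H\"older's inequality for Schatten norms now gives
\[
|\langle A-\bar A,\Psi\rangle|\le\norm{A-\bar A}_{S_4}\norm\Psi_{nuc}^{1/2}\norm\Psi_F^{1/2}\le n^{3/4}d^{1/4}\norm{A-\bar A}_{S_4}.
\]
Summing over the edges of $F$ completes the proof.
\end{proof}

\end{document}
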